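# ONE PRIOR FOR MANY LOSSES IN BIO-ASSAY WITH RANDOM DOSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a quantal bio-assay, $n$ subjects receive doses $t_1,\dots,t_n$, and subject $i$ responds ($Y_i=1$) with probability $F(t_i)$, where $F$ is an unknown distribution function. Throughout this paper the doses are drawn independently from a known distribution function $W$. We write $X_i=(t_i,Y_i)$ and $X^n=(X_1,\dots,X_n)$. No smoothness is assumed, and the natural unit of error is $s=n^{-1/3}$.

Kraft and van Eeden [9], working with fixed doses and integrated squared error, proved that the Bayes rules and their limits form a complete class. They also suggested that the Bayes estimates should depend little on the prior. A complete class theorem may use different priors for each loss and each sample size. A Bayesian has one prior and uses it for all of them. We ask how much is given up by doing so.

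For losses that are averaged over $W$ and satisfy a Lipschitz condition of order $p<3$, the answer is asymptotically nothing. Given arbitrary rules for polynomially many such losses at each sample size, there is one prior whose Bayes rules do asymptotically as well as all of them, uniformly in $F$ (Theorem 2). In particular, for continuous $W$, one prior is asymptotically minimax, with the exact constant, for all the losses $\int|F-G|^p\,dW$, $1<p<3$.

The proof rests on a sharp form of the suggested insensitivity, which holds for the posterior distribution of $F(x)$, on average over $x$ (Theorem 1). For squared error and uniform doses, the worst-case cost of keeping one prior for all sample sizes is exactly of order $n^{-5/6}\log n$ (Theorems 2 and 3).

Sections 2 and 3 state the results, and Sections 4 to 8 prove them. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the norm of $L^2(W)$.

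**2. Changing the prior.** A prior $\pi$ gives a joint law $P_\pi$ to $(F,X^n)$. Let $\pi_x$ be the posterior distribution of $F(x)$, and let $\hat F_\pi(x)$ be its mean. Let $d_p$ be the Wasserstein distance of order $p$ between distributions on the line. Put
$$D_{n,p}(L)=\sup\ s^{-p}\,E_\pi\int d_p(\pi_x,Q_x)^p\,dW(x),$$
where the supremum is over all $W$ and all pairs of priors with $\pi\le e^LQ$. Thus nature uses $\pi$, while the statistician uses a prior $Q$ that may give $\pi$ a weight as small as $e^{-L}$ and is otherwise arbitrary.

**Theorem 1.** *Let $1\le p<3$, $\gamma=\min(\frac16,1-\frac p3)$ and $L_n\ge1$. Then $D_{n,p}(L_n)\to0$ if and only if $L_n=o(n^\gamma)$. For $p\ge3$, even $D_{n,p}(1)$ does not tend to zero.*

**3. Losses and rules.** A *problem of order $p$* consists of a sample size $n$, a dose distribution $W$, a compact metric space $\mathcal A$ of actions, and a bounded measurable function $\rho(x,a,y)\ge0$, continuous in $a$, such that
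$$|\rho(x,a,y)^{1/p}-\rho(x,a,y')^{1/p}|\le|y-y'|,\qquad y,y'\in[0,1].\tag{1}$$
A rule $\delta$ uses $X^n$ to choose, possibly at random, an action $a(x)$ for each dose $x$. Its risk is
$$R(F,\delta)=E_F\int\rho(x,a(x),F(x))\,dW(x),$$
and $R(\pi,\delta)$ is the average of this under $\pi$.

One example is $\rho=|a-y|^p$ with $\mathcal A=[0,1]$. For $p=2$ we call this the *quadratic problem*. After scaling, every loss that is uniformly Lipschitz in $y$ has order 1. This includes asymmetric absolute error and the loss of an interval estimate that pays for its length and for its distance from $y$. Convexity is not required.

**Theorem 2.** *Let $A\ge1$. Suppose that for each $n\ge2$ at most $n^A$ problems with sample size $n$ and orders in $[1,3)$ are given, each with a rule $T$. Then there is one discrete prior $Q$, whose posterior is defined for every sample, such that each problem has a $Q$-Bayes rule $\delta$, possibly randomized, with*
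$$R(F,\delta)\le(1+\varepsilon_n)R(F,T)+\varepsilon_n\,n^{-p/3}\qquad\text{for every }F.$$
*Here $\varepsilon_n$ depends only on $n$, $A$ and the order $p$, and tends to zero uniformly for $p$ in compact subsets of $[1,3)$. In the quadratic problems,*
$$R(F,\hat F_Q)\le R(F,T)+CA\,n^{-5/6}\log n\qquad\text{for every }F.$$

**Corollary.** *Let $W$ be continuous, and let $T_n$ be any estimates with values in $[0,1]$, for instance the maximum likelihood estimates. There is one prior such that, for every real $p\in(1,3)$, its Bayes estimates $\delta_n$ for the loss $\int|F-G|^p\,dW$ satisfy*
$$\frac{\sup_FR(F,\delta_n)}{\inf_\delta\sup_FR(F,\delta)}\to1$$
*and, uniformly in $F$, $R(F,\delta_n)\le(1+o(1))R(F,T_n)+o(n^{-p/3})$.*

The quadratic bound cannot be improved, even with only one rule for each $n$.

**Theorem 3.** *Consider the quadratic problem with $W$ uniform on $(0,1)$. There are estimates $T_n$ and $c>0$ such that every prior $Q$ whose posterior is defined for every sample satisfies*
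$$\sup_F\,[R(F,\hat F_Q)-R(F,T_n)]\ge c\,n^{-5/6}\log n\qquad\text{for infinitely many }n.$$

**4. Two lemmas.** Write $t_i=W^{-1}(U_i)$ with $U_i$ uniform. Observing $U_i$ instead of $t_i$ changes no posterior. In Sections 4 to 6 we may therefore take $W$ uniform on $(0,1)$ and let $F$ be any nondecreasing function from $(0,1)$ to $[0,1]$. We write $N_I$ for the number of responses at doses in an interval $I$, and $|I|$ for its length.

Call a random pair $(F,X^n)$ *$L$-plausible* if its law is at most $e^LP_Q$ for some prior $Q$. For example, let $\pi\le e^LQ$, let $X^n$ have its law under $P_\pi$, and draw $F'$ from the $Q$-posterior. Then $(F',X^n)$ is $L$-plausible.

**Lemma 1.** *If $(F,X^n)$ and $(F',X^n)$ are $L$-plausible, $0<\kappa\le1$ and $z\ge1$, then*
$$E\,\big|\{x:|F(x)-F'(x)|>zs\}\big|\le C_\kappa z^{\kappa-3}+CLs\,z^{-2}.$$

*Proof.* Put $y=zs$. The left side vanishes unless $y<1$. Divide $(0,1)$ into $J=\lceil z^{2-\kappa}/s\rceil$ equal cells, and put $\lambda=ny^2/(128J)\ge z^\kappa/256$. Call a cell *deviant* for $F$ if $|N_I-n\int_IF|>ny/(4J)$, and let $N$ be the number of deviant cells.

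Apply the exponential Markov inequality with parameter $y/8$, using $e^w\le1+w+w^2$ for $|w|\le1$. Under $P_F$, the probability that $k$ given cells deviate in given directions is then at most $e^{-2\lambda k}$. Summing over sets of cells and directions gives $E_Fe^{\lambda N}\le(1+2e^{-\lambda})^J$. For an $L$-plausible pair, Jensen's inequality gives $\lambda EN\le L+2Je^{-\lambda}$. So the deviant cells have expected total length at most $128Lsz^{-2}+2e^{-\lambda}/\lambda$. The same holds for $F'$.

There are at most $8/y$ cells on which $F$ or $F'$ varies by more than $y/4$, and their total length is at most $8z^{\kappa-3}$. On every remaining cell $|F-F'|\le y$. ∎

Integration over $1\le z\le1/s$ has three consequences. First,
$$E\|F-F'\|^2\le C(s^2+Ln^{-1}\log n).\tag{2}$$
Second, if $L=0$,
$$E\int|F-F'|^{5/2}\le Cs^{5/2}.\tag{3}$$
Third, if $1\le p<3$ and $L=o(n^\gamma)$, then taking $\kappa<3-p$ gives
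$$\lim_{M\to\infty}\limsup_n\ s^{-p}E\int|F-F'|^p\,1\{|F-F'|>Ms\}=0.\tag{4}$$

The next lemma deals with doses where $F$ is near 0 or 1. Put $f(t,1)=F(t)$ and $f(t,0)=1-F(t)$. An integral of a function of $(t,y)$ includes the sum over $y=0,1$.

**Lemma 2.** *If $L\ge\log2m$, there is a function $\underline f(t,y)\in[0,1]$, computed from $X^m$, such that for every $F$, with probability at least $1-e^{-2L}$,*
$$\underline f\le f\qquad\text{and}\qquad\int(f-16\underline f)_+^2\le CL/m.$$

*Proof.* By symmetry it suffices to treat $y=1$, with half the allowed probability of failure. Let $b=2L+\log4m^2\le4L$ and $M_I=m\int_IF$. By Chernoff's bounds, the inequalities
$$M_I/2-b\le N_I\le2M_I+b$$
hold for all intervals $I=(i/m,j/m]$, except with probability at most $2m^2e^{-b}$. Suppose that they hold.

Let $\underline f(t,1)$ be the largest of the numbers $(N_I-b)_+/(2m|I|)$ with $I\subset(0,t]$, truncated at 1, or zero if there is no such $I$. Then $\underline f(t,1)\le F(t)$.

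Let $0<z<1$. Apart from an initial piece of length $10b/(zm)$, each point $t$ of $\{F>z\}$ has to its left an interval $I\subset\{F>z\}$ with $|I|\ge8b/(zm)$. At such a point $\underline f(t,1)\ge z/4-b/(m|I|)\ge z/8$. So the set $\{z<F\le2z\}$ contributes at most $40zb/m$ to the integral. Sum over $z=\frac12,\frac14,\dots$. ∎

**5. Posterior means.** We first make the domination two-sided. If $\pi\le e^LQ$ and $L\ge\log2$, put $\bar\pi=(1-e^{-L})\pi+e^{-L}Q$. The posterior weight of the second component has $P_{\bar\pi}$-expectation $e^{-L}$. This weight bounds both $d_p(\pi_x,\bar\pi_x)^p$ and $|\hat F_\pi-\hat F_{\bar\pi}|$. Also $P_\pi\le2P_{\bar\pi}$. At the cost of a constant factor and an added term $Ce^{-L}$, we may therefore assume here and in Section 6 that
$$e^{-L}Q\le\pi\le e^LQ.$$

**Proposition.** *If $\pi\le e^LQ$, $n\ge2$ and $L\ge\log n$, then $E_\pi\|\hat F_\pi-\hat F_Q\|^2\le CLn^{-5/6}$.*

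*Proof.* For $L>n^{1/6}$ this follows from (2) and Jensen's inequality, so let $L\le n^{1/6}$.

Let $\ell_n$ be the logarithm of the ratio of the marginal densities of $X^n$ under $\pi$ and $Q$, taken to be 0 where both vanish. It is symmetric in the observations, and $|\ell_n|\le L$. The posterior means $\hat f_\pi,\hat f_Q$ of $f$ are the predictive densities of $X_{n+1}$. Hence $\hat f_\pi=r\hat f_Q$, where
$$r(\cdot)=\exp\{\ell_{n+1}(X^n,\cdot)-\ell_n(X^n)\}.$$

Put $m=\lfloor n/2\rfloor$ and $k=n+1-m$. Let $\bar f=E_\pi(f\mid X^m)$, take $\underline f$ from Lemma 2, and put $v(t)=\min_y\underline f(t,y)$. We first bound the weighted Kullback divergence $H=\int v\hat f_\pi\log r$. Each of $\hat f_\pi,\hat f_Q,\bar f$ sums to one over $y$, and $\log r\le r-1$. Therefore
$$H\le\int v(\hat f_\pi-\bar f)\,\ell_{n+1}(X^n,\cdot)+\int v(\bar f-\hat f_Q)\,r.$$
Taking expectations, and changing from $P_\pi$ to $P_Q$ in the second term, we get
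$$E_\pi H\le E_\pi\int v(f-\bar f)\,\ell_{n+1}(X^n,\cdot)+E_Q\int v(\bar f-f)\,e^{\ell_{n+1}(X^n,\cdot)}.\tag{5}$$

The event of Lemma 2 depends only on $(F,X^m)$. Its complement contributes at most $2(L+e^L)e^{-2L}\le4/n$ to (5). On the event put $\psi=v(\bar f-f)/f$, with $0/0=0$, and off it put $\psi=0$. Given $(F,X^m)$, the variables $\psi(X_{m+1}),\dots,\psi(X_{n+1})$ are independent with mean zero. Since $v\le f$ on the event, they are bounded by one and have variance at most $V=\int(\bar f-f)^2$.

Let $S$ be their average. On the event, the integrals in (5) are expectations over $X_{n+1}$, and the symmetry of $\ell_{n+1}$ lets us replace $\psi(X_{n+1})$ by $S$. Thus
$$E_\pi H\le-E_\pi(S\ell_{n+1})+E'S+4/n,$$
where $E'$ refers to the probability law $P'=e^{\ell_{n+1}}P_Q$.

The first term is at most $L(E_\pi V/k)^{1/2}$. For $0<\theta\le k$ we have $E_Q\exp(\theta S-\theta^2V/k)\le1$. As $P'\le e^LP_Q$, Jensen's inequality gives
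$$E'S\le L/\theta+\theta E'V/k.$$
Under both $P_\pi$ and $P'$, the pair $(F,X^m)$ is $L$-plausible and $X^m$ has its $\pi$-marginal law. Apply (2), at sample size $m$, to $F$ and a fresh draw from $\pi(\cdot\mid X^m)$. By Jensen's inequality, $E_\pi V$ and $E'V$ are at most $Cs^2$. The choice $\theta=\sqrt k/s\le k$ now yields $E_\pi H\le CLn^{-5/6}$.

It remains to remove the weight $v$. Fix $t$, let $y$ minimize $\underline f(t,y)$, and put $\alpha=\hat f_\pi(t,y)$, $\beta=\hat f_Q(t,y)$ and $M=\max(\alpha,\beta)$. The Kullback divergence at $t$ is at least $(\sqrt\alpha-\sqrt\beta)^2\ge(\alpha-\beta)^2/(4M)$. We use this when $M\le32v$. When $M>32v$ we use $(\alpha-\beta)^2\le4(M-16v)^2$. Together they give
$$\|\hat F_\pi-\hat F_Q\|^2\le128H+4\int(\hat f_\pi-16\underline f)_+^2+4\int(\hat f_Q-16\underline f)_+^2.$$
By Jensen's inequality, Lemma 2 and the $L$-plausibility of posterior draws, each of the last two integrals has expectation at most $CL/n+2e^{-L}$. ∎

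**6. Posterior distributions.** We now prove the sufficiency in Theorem 1. The idea is to append about $1/s$ fictitious responses near one dose. So few responses cannot be told apart with certainty from sampling noise, so the two posterior means still agree after each is added. The product of these successive means gives the Laplace transform of the posterior.

Take any sequence of pairs $\pi,Q$ with $L=o(n^\gamma)$. We may increase $L$ so that $L\ge2\log n$, which makes $s^{-p}e^{-L}$ negligible. Let $(F,X^n)$ have law $P_\pi$, and let $x$ be uniform and independent of them. We first show that
$$d_1(\pi_x,Q_x)/s\to0\quad\text{in probability.}\tag{6}$$
By the symmetry $F(t)\mapsto1-F(1-t)$, it is enough to work on the event $F(x)\ge\frac12$. Steps (a) to (c) refer to that event.

(a) Fix $u\in(0,2]$ and $\eta\in(0,1)$, and put $k=\lfloor u/s\rfloor$ and $B=(x,x+\eta s)$. We discard the event $x+\eta s\ge1$, whose probability tends to zero. Draw $\tau_1,\dots,\tau_k$ independently and uniformly from $B$. For $0\le l<k$, let $\alpha_l$ and $\beta_l$ be the $\pi$- and $Q$-posterior means at $\tau_{l+1}$, computed from
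$$X^n,\ (\tau_1,1),\dots,(\tau_l,1).$$

Put this enlarged sample in random order. Given $F$ and $x$, it has a density with respect to a true sample of size $n+l$. The density is the average, over all sets $I$ of $l$ indices, of $\prod_{j\in I}g(X_j)$, where
$$g(t,y)=\frac{y\,1_B(t)}{\eta sF(t)},\qquad E_Fg=1,\qquad E_Fg^2\le\frac2{\eta s}.$$
For independent random sets $I,I'$ and $w\ge0$, expansion over the subsets of $I$ gives $E(1+w)^{\#(I\cap I')}\le(1+wl/n)^l$. So the second moment of the density is at most $\exp\{2l^2/(n\eta s)\}\le e^{2u^2/\eta}$.

After averaging over $x$, the point $\tau_{l+1}$ has density at most one. Use the Cauchy–Schwarz inequality together with the Proposition, (2) and (3), all at sample size $n+l$. In (2) and (3), $F'$ is a $\pi$-posterior draw and $L=0$. Uniformly in $l$, we obtain
$$E|\alpha_l-\beta_l|=o(s),\qquad E|\alpha_l-F(\tau_{l+1})|=O(s),\qquad P(\alpha_l<\tfrac14)=O(s^{5/4}).$$
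There are at most $2/s$ values of $l$. Consequently
$$\prod_l\frac{\beta_l}{\alpha_l}=1+o_P(1),\qquad\prod_l\alpha_l\le O_P(1)\,F(x+\eta s)^k.\tag{7}$$

(b) Put $M_\pi(x)=\big(\int y^k\pi_x(dy)\big)^{1/k}$, and define $M_Q$ in the same way. These are nondecreasing functions of $x$ with values in $[0,1]$. By Bayes' formula, $\prod\alpha_l$ is the integral of $\prod_lF(\tau_l)$ with respect to $\pi(dF\mid X^n)$. It therefore lies between $M_\pi(x)^k$ and $M_\pi(x+\eta s)^k$. The same is true of $\prod\beta_l$ and $M_Q$. By (7),
$$M_Q(x)\le M_\pi(x+\eta s)+o_P(s),\qquad M_\pi(x)\le M_Q(x+\eta s)+o_P(s),$$
and $M_\pi(x)\le F(x+\eta s)+O_P(s)$.

For each of $M_\pi$, $M_Q$ and $F$, the increment over $B$ has mean at most $\eta s$. Since $\eta$ is arbitrary,
$$M_\pi(x)-M_Q(x)=o_P(s),\qquad M_\pi(x)\le F(x)+O_P(s).$$
Let $\mu_n,\nu_n$ be the images of $\pi_x,Q_x$ under $y\mapsto z=(y-F(x))/(sF(x))$. Dividing by $F(x)$ and taking $k$th powers, we find that for each $u\in(0,2]$
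$$\int(1+sz)^{\lfloor u/s\rfloor}d(\mu_n-\nu_n)=o_P(1),\qquad\int(1+sz)^{\lfloor u/s\rfloor}d(\mu_n+\nu_n)=O_P(1).\tag{8}$$
By (2), the second moments of $\mu_n$ and $\nu_n$ are also $O_P(1)$.

(c) Suppose that (6) fails. Along a subsequence we can then choose one outcome for each $n$ with the following properties: $d_1(\mu_n,\nu_n)$ stays away from zero; the second moments are bounded; the second integral in (8) is bounded for $u=2$; and the first integral tends to zero for every rational $u\in(0,2)$.

Pass to weak limits $\mu,\nu$. For $u<2$ the integrands in (8) converge to $e^{uz}$ locally uniformly, and the bound at $u=2$ makes them uniformly integrable. So $\mu$ and $\nu$ have finite and equal Laplace transforms on $(0,2)$, and hence $\mu=\nu$. Since the second moments are bounded, $d_1(\mu_n,\nu_n)\to0$. This contradiction proves (6).

(d) Given $(X^n,x)$, let $(\xi,\xi')$ be the quantile coupling of $\pi_x$ and $Q_x$. By (6), $(\xi-\xi')/s\to0$ in probability. Draw $\zeta$ from $\pi_x$ and $\zeta'$ from $Q_x$, independently of each other and of the coupling. Then
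$$|\xi-\xi'|\le|\xi-\zeta'|+|\zeta'-\zeta|+|\zeta-\xi'|.$$
Each term on the right is distributed like $|F(x)-F'(x)|$, with $F'$ a $Q$-posterior draw. By (4), $E|\xi-\xi'|^p=o(s^p)$. The sequence of priors was arbitrary, so $D_{n,p}(L_n)\to0$. ∎

**7. Completeness.** We now prove Theorem 2. Put $L=(A+2)\log n$. Consider one problem, two priors with $\pi\le e^LQ$, and a $Q$-Bayes rule $\delta$.

By (1) and Minkowski's inequality, the $p$th root of the posterior loss of any action at $x$ changes by at most $d_p(\pi_x,Q_x)$ when $Q_x$ is replaced by $\pi_x$. Almost surely $\delta$ chooses an action that is best for $Q_x$. Under $\pi_x$, its root loss therefore exceeds that of any other action by at most $2d_p(\pi_x,Q_x)$.

Now use $(y+y')^p\le(1+\eta)^2y^p+(1+1/\eta)^2y'^p$, with $\eta=(D_{n,p}(L)+1/n)^{1/3}$. This gives
$$R(\pi,\delta)-(1+\varepsilon)R(\pi,T)\le\varepsilon s^p,\tag{9}$$
where $\varepsilon$ depends only on $n,A,p$ and tends to zero by Section 6. The convergence is uniform for $p\le p_0<3$, because $D_{n,p}^{1/p}$ increases with $p$. In a quadratic problem we use instead the Proposition, which gives
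$$R(\pi,\delta)-R(\pi,T)\le E_\pi\|\hat F_\pi-\hat F_Q\|^2\le CLn^{-5/6}.\tag{10}$$

These are statements about averages. To make them hold at every $F$, we arrange that $Q$ contains, for each problem, a prior that is least favorable to the Bayes rule of $Q$ itself.

Index the problems by $j$, and let $\Phi_j(\pi,\delta)$ be the left side of (9), or of (10) in the quadratic case. In problem $j$ the risks of all rules are Lipschitz in $F$, with a common constant, for the distance $\int|F-F'|\,dW$. The distribution functions are totally bounded for this distance. So there is a finite set $\Theta_j$ of distribution functions such that, for every $\delta$,
$$\sup_F\Phi_j(F,\delta)\le\max_{F\in\Theta_j}\Phi_j(F,\delta)+n^{-2}.$$

Give problem $j$ the weight $w_j=n^{-A-2}$, and put $w_0=1-\sum_jw_j>0$. Fix a distribution function $F_0$ with $0<F_0<1$ everywhere. For priors $\pi_j$ on $\Theta_j$, let $Q$ be $\sum_jw_j\pi_j$ plus an atom of mass $w_0$ at $F_0$. This atom ensures that the posterior is always defined.

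The randomized rules of problem $j$, identified when equal almost everywhere, form a compact convex set in the weak topology defined by bounded integrands continuous in the action [1], [10]. Each $R(F,\cdot)$ is continuous and affine on this set. Form the product, over all $j$, of these sets and of the simplices of priors on $\Theta_j$. To a point $(\pi_j,\delta_j)_j$ of the product assign all points $(\pi_j',\delta_j')_j$ such that

- $\pi_j'$ maximizes $\Phi_j(\cdot,\delta_j)$, and
- $\delta_j'$ minimizes $R(Q,\cdot)$ in problem $j$.

Both objective functions are jointly continuous, the second because it is a uniformly convergent series. The correspondence thus has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [6].

At the fixed point $\delta_j$ is $Q$-Bayes, $\pi_j\le e^LQ$, and $\sup_F\Phi_j(F,\delta_j)\le\Phi_j(\pi_j,\delta_j)+n^{-2}$. Theorem 2 follows from (9) and (10). ∎

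*Proof of the Corollary.* For each $n$ take all exponents $p'=1+i/n^4$ in $(1,3)$. Use each twice, once with $T_n$ and once with a rule that is minimax within the factor $1+1/n$. Apply Theorem 2 with $A=6$.

Given $p$, choose $p'$ with $|p-p'|\le n^{-4}$. The two losses differ by at most $n^{-4}$. By uniform convexity, the posterior loss of order $p$ exceeds its minimum by at least $c_p$ times the cube of the distance from the minimizer. So the two Bayes estimates differ by $O(n^{-4/3})$, and their risks by $o(n^{-p/3})$.

Finally, the minimax risk is at least $c_pn^{-p/3}$. This is the standard bound from Assouad's lemma [15], applied on the scale of $W$ to the curves $F_\sigma$ below. ∎

**8. Examples.** The examples in this section prove the necessity in Theorem 1, and Theorem 3. Here $W$ is uniform, and all curves are 0 below 0 and 1 from 1 on.

*A displaced jump.* Let $1\le L\le n$. Let $F_1$ and $F_2$ jump from $\frac13$ to $\frac23$, at $\frac12$ and at $\frac12+L/(8n)$ respectively. Let $\pi$ be concentrated at $F_1$, and let $Q$ give the two curves the weights $e^{-L}$ and $1-e^{-L}$. With probability at least $\frac34$, at most $L/2$ doses fall between the jumps. The posterior odds of $F_1$ are then at most $2^{L/2}/(e^L-1)<1$. Hence
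$$D_{n,p}(L)\ge c_pLn^{p/3-1}.$$
As $D_{n,p}$ increases with $L$, this shows that $L_n=o(n^{1-p/3})$ is necessary, and it settles the case $p\ge3$.

*A random list of curves.* Let $K=\lceil4n^{1/3}\rceil$ and $h=1/(4K)$. For $\sigma\in\{-1,1\}^K$ put
$$F_\sigma(t)=\tfrac14+(2i-1+\sigma_i)h\qquad\text{for }(i-1)/K\le t<i/K.$$
Let $\pi_0$ be uniform on these curves. The subscript 0 will refer to this prior.

**Lemma 3.** *Let $n$ be large, $n\le k\le2n$ and $5\le\lambda\le\sqrt K$. There is a number $J$ with the following property. Let $\pi$ be the empirical distribution of $J$ independent draws from $\pi_0$, and let $\Lambda$ be the ratio of the marginal densities of $X^k$ under $\pi$ and $\pi_0$. Then, on average over the draws, the event*
$$\mathcal E=\{\Lambda\le2e^{2\lambda},\ \|\hat F_\pi-\hat F_0\|\ge h/4\}$$
*has $P_\pi$-probability at least $c\lambda/\sqrt K$.*

*Proof.* Let $\iota(\sigma)$ be the log likelihood ratio of $F_\sigma$ against the $\pi_0$-mixture. We may take the true $\sigma$ to be the first draw. Then $(\sigma,X^k)$ has law $P_0$, and the other draws are independent of it.

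One observation gives Kullback divergence at most $22h^2$ between any two of the curves, so $E\iota\le22kh^2\le3K/64$. Changing one observation changes $\iota$ by at most $16h$, so $\operatorname{Var}(\iota\mid\sigma)\le CK$ by the Efron–Stein inequality. Since the mixture factors over the $K$ cells, $E(\iota\mid\sigma)$ is a sum of $K$ independent terms in $[0,\log2]$. Hence $\operatorname{Var}\iota\le CK$. By Chebyshev's inequality and the pigeonhole principle, some interval $[b,b+\lambda]$ with $b+\lambda\le K/16$ contains $\iota$ with probability at least $c\lambda/\sqrt K$.

If $\|F_\sigma-\hat F_0\|\le h/2$, then $\sigma$ differs in at most $K/4$ places from a sign vector determined by $X^k$. If $\sigma$ and $X^k$ were independent, this would have probability at most $e^{-K/8}$. Their joint density relative to independence is $e^\iota$. So it occurs together with $\iota\le K/16$ with probability at most $e^{-K/16}$, which is negligible.

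Take $J=\lceil e^{b-\lambda}\rceil$. Given $(\sigma,X^k)$, the sum of $e^\iota$ over the other draws has mean $J-1\le e^{b-\lambda}$. It is therefore at most $e^{b-\lambda/2}$ with probability at least $\frac12$. If also $\iota(\sigma)\in[b,b+\lambda]$, then $\Lambda\le2e^{2\lambda}$, and the other draws have posterior weight at most $e^{-\lambda/2}\le\frac18$. This gives $\|\hat F_\pi-F_\sigma\|\le h/4$, and the lemma follows. ∎

Suppose that $L\ge cn^{1/6}$ along a subsequence. Take $k=n$ and $\lambda=\min(L/3,\sqrt K)$, and fix draws for which $P_\pi(\mathcal E)$ is bounded away from zero. Put $Q=e^{-L}\pi+(1-e^{-L})\pi_0$.

On $\mathcal E$ the first component has posterior weight at most $4e^{-L/3}$, so $\|\hat F_\pi-\hat F_Q\|\ge h/8$ for large $n$. The two means differ by at most $2h$ everywhere. Hence
$$\int d_1(\pi_x,Q_x)\,dx\ge\int|\hat F_\pi-\hat F_Q|\ge h/128\qquad\text{on }\mathcal E,$$
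and $D_{n,p}(L)$ does not tend to zero. This completes the proof of Theorem 1. ∎

*Proof of Theorem 3.* Let $n$ be a large power of 2, $N=n+2K\le2n$ and $\lambda=\frac18\log K$. We define $T_k$ for $n<k\le N$; at other sample sizes it is arbitrary. Call $k$ odd or even according to the parity of $k-n$.

(a) For each odd $k$ draw a list as in Lemma 3, independently for different $k$. This gives $\pi_k,\Lambda_k,\mathcal E_k$. Let $\bar\xi$ be the average of the $K$ variables $\xi_k=\Lambda_k1_{\mathcal E_k}$.

Let $X^N$ have law $P_0$, independently of the lists. Given $X^N$, the $\xi_k$ are independent, with means at most 1 and values in $[0,2K^{1/4}]$. So $E(\bar\xi-2)_+\le E\operatorname{Var}(\bar\xi\mid X^N)\le2K^{-3/4}$. By Lemma 3, $E\bar\xi\ge c\lambda/\sqrt K$. We can thus fix the lists so that
$$E_0\min(\bar\xi,2)\ge cK^{-1/2}\log K.\tag{11}$$
For odd $k$ let $T_k$ be the posterior mean under $\pi_k$. For even $k$ let $T_k=G_k$, where $G_k=E_0(F\mid X^k)$.

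Now take any $Q$ as in the theorem, with posterior means $\hat F_k$, and put $Z_k=\hat F_k-G_k$. Define
$$\Delta=h^4+\max_{n<k\le N}\ \sup_F\,[R(F,\hat F_k)-R(F,T_k)].$$
Since each $T_k$ is a posterior mean,
$$E_{\pi_k}\|\hat F_k-T_k\|^2\le\Delta\quad(k\text{ odd}),\qquad E_0\|Z_k\|^2\le\Delta\quad(k\text{ even}).$$
Let $\Omega=\{\max_k\|Z_k\|\ge h/8\}$. On $\mathcal E_k\setminus\Omega$ we have $\|\hat F_k-T_k\|\ge h/8$. It follows that
$$E_0\min(\bar\xi,2)\le2P_0(\Omega)+64\Delta/h^2.\tag{12}$$

(b) We show that $Z_k$ is nearly a martingale under $P_0$. Write $\hat F^{t,y}$ for the value of $\hat F_{k+1}$ when $X_{k+1}=(t,y)$. Bayes' formula gives, for every $t$,
$$\hat F_k=\hat F_k(t)\,\hat F^{t,1}+(1-\hat F_k(t))\,\hat F^{t,0}.\tag{13}$$
Put $V_k=\sum_y\int\|\hat F^{t,y}-G_k\|^2\,dt$. By (13), $\|Z_k\|^2\le V_k$.

The $\pi_0$-predictive probabilities are at least $\frac14$, and the $\pi_0$-posterior covariances are at most $h^2$ in absolute value. So $|G_{k+1}-G_k|\le4h^2$, and
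$$E_0V_k\le8E_0\|Z_{k+1}\|^2+128h^4.$$
Using this first for odd $k$ and then for even $k$ gives $E_0V_k\le C\Delta$ for $n<k<N$.

Since $G_k$ is a $P_0$-martingale, (13) shows that the drift $\beta_k=E_0(Z_{k+1}\mid X^k)-Z_k$ is
$$\beta_k=-\int Z_k(t)\,(\hat F^{t,1}-\hat F^{t,0})\,dt.$$
Hence $\|\beta_k\|\le\sqrt2\,V_k$. Moreover
$$\|Z_k\|\le E_0\big(\|Z_N\|\ \big|\ X^k\big)+E_0\Big(\sum_{n<l<N}\|\beta_l\|\ \Big|\ X^k\Big).$$
Doob's maximal inequality, applied to each term, gives
$$P_0(\Omega)\le C\Delta/h^2+CK\Delta/h\le C\Delta/h^2.$$
With (11) and (12) this yields $\Delta\ge ch^2K^{-1/2}\log K\ge cn^{-5/6}\log n$. The term $h^4$ is of smaller order, and the theorem follows. ∎

**9. Remarks.**

1. Losses on effective doses can be included in Theorem 2. Let $e_F(u)=W\{t:F(t)<u\}$ be the $u$th percentile of $F$ on the scale of $W$. Since $d_1$ is the area between two distribution functions, Fubini's theorem shows that the $d_1$-distance between the two posteriors of $e_F(u)$, integrated over $u$, equals $\int d_1(\pi_x,Q_x)\,dW$. Likewise $\int|e_F-e_{F'}|\,du=\int|F-F'|\,dW$. Section 7 therefore applies unchanged to losses $\int_0^1\rho(u,a(u),e_F(u))\,du$ of order 1.

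2. The restriction $p<3$ in Theorem 2 is needed. Move the jumps of $F_1$ and $F_2$ to distance $1/n$, and take the two rules that always answer $F_1$ and $F_2$. With probability at least $\frac14$ no dose falls between the jumps. So every rule has risk at least $c_p/n$ at one of the two curves, where one of the given rules has risk zero.

3. The prior of Theorem 2 comes from a fixed point and is not explicit. Outside the quadratic problem we obtain no rate for $\varepsilon_n$. The proofs use the random choice of doses and the averaging of the loss. They do not cover fixed doses, or a loss concentrated at a dose of $W$-probability zero.

**10. Related results.** Ritov, Bickel, Gamst and Kleijn [11] consider whether one prior can serve two loss functions. Their construction depends on $n$ and balances the two losses in one estimate, and they point out that it does not show that the two separate Bayes estimates attain the minimax rates. The Corollary gives this for the present model, with exact constants and a continuum of losses. Their negative examples concern single functionals, which are not treated here.

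Ryabko [13] shows that, on a finite alphabet, one prior matches any predictor within $O(\log n)$ in cumulative logarithmic loss. That result concerns one loss, summed over the sample sizes. Zhao [16] gives a fixed prior attaining the minimax rate on Sobolev classes. For monotone binary regression, Ghosal and van der Vaart [5] obtain the posterior rate $(n^{-1}\log n)^{1/3}$ with mixtures of Dirichlet processes.

In compound and empirical Bayes problems, Datta [4] and Cannella, Teh, Han and Polyanskiy [3] show that hierarchical priors compete with the best rule that treats each coordinate separately. The rules $T$ of Theorem 2 are unrestricted. Blackwell and Dubins [2] prove merging of predictions for a fixed pair of opinions, whereas Theorem 1 is uniform in the pair and holds at the scale of the estimation error.

Several devices used above come from elsewhere. Serving many losses with one forecast is the aim of the omnipredictors of Gopalan et al. [7], and fixed points are used to pass many tests at once by Kakade and Foster [8]. The symmetrization in Section 5 is a discrete relative of Stein's integration by parts. The recovery of posterior moments from marginal probabilities goes back to Robbins [12]. Lemma 3 is Shannon's random coding, used in the second-order range studied by Strassen [14].
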